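\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Lim}{Lim}
\DeclareMathOperator*{\argmin}{argmin}

\title{Tight Dimension Dependence for Stationary Points\\ of Stochastic Convex Problems}
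\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of examples needed to find a point at which a convex Lipschitz population risk on $\R^d$ has a subgradient of norm at most $\eps$, when no bound on smoothness is assumed. We prove that every learner needs $\Omega(d/\eps)$ examples, even with unlimited computation and complete access to the sampled losses. We also prove that empirical risk minimization with a Gaussian tilt succeeds with $O(d/\eps+\sqrt d/\eps^2)$ examples. The sample complexity is therefore $\Theta(d/\eps)$ throughout the high-dimensional regime $d\ge\eps^{-2}$. Thus stationarity has a cost linear in the dimension, whereas small excess risk has a dimension-free cost. This cost is nevertheless smaller, by a factor of $1/\eps$, than the rate suggested by uniform convergence of gradients.
\end{abstract}

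\section{Introduction and Related Work}

Stochastic convex optimization is a standard example of a learning problem whose sample complexity does not depend on the number of parameters. For Lipschitz losses over a Euclidean ball, $O(1/\eps^2)$ examples suffice for excess risk $\eps$ in every dimension $d$ \citep{shalev2009}. Some empirical risk minimizers do need order $d/\eps$ examples \citep{feldman2016,carmon2024}, but regularization removes this cost.

Small excess risk is not the only notion of a solution. In quantile estimation, for instance, the quantity of interest is the error in coverage, which is a subgradient of the risk. In the dual of a linearly constrained program, a subgradient measures the violation of the constraints. In such cases we want a \emph{stationary point}, at which the population risk has a small subgradient. For a nonsmooth risk, such as $|x|$, a point can be arbitrarily close to the minimizer and still be far from stationary.

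\citet{foster2019} studied this criterion for $H$-smooth convex losses with a minimizer in the unit ball. Using recursive regularization \citep{allenzhu2018}, they obtained the dimension-free sample complexity $O(\eps^{-2}\log^3(H/\eps))$. They also showed that when $d=1$ the dependence on $H$ can be removed entirely. This leaves open the cost of a smoothness-free guarantee in higher dimension.

The usual route to such a guarantee is \emph{uniform convergence} (UC) of the gradients. Under smoothness assumptions it gives an error of order $\sqrt{d/n}$ from $n$ examples, up to logarithmic factors \citep{mei2018}. Without smoothness, subdifferentials of convex losses can fail to converge uniformly already in the plane \citep{tian2025}. \citet{areces2026a} studied the nonsmooth stationarity problem and showed that this failure can occur at an empirical minimizer. In later work they approached the problem by \emph{random tilts}, which are random linear perturbations of the objective \citep{areces2026b}. Our estimator is of this kind, and we claim no novelty for it. We know of no earlier smoothness-free upper bound that improves on the $\sqrt{d/n}$ rate, and of no lower bound for general learners that is polynomial in $d$.

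Does stationarity have a substantial dimension cost, or is the dimension only an obstacle for particular estimators, as it is for excess risk? If there is a cost, is it the one predicted by UC? We answer both questions. The minimax stationarity error $\eps^\star(n,d)$ satisfies
\begin{equation}\label{eq:main}
\frac1{128}\min\Big\{1,\frac dn\Big\}\;\le\;\eps^\star(n,d)\;\le\;\frac{7d}{n}+\frac{4d^{1/4}}{\sqrt n}.
\end{equation}
Together with the trivial bound $\eps^\star\le1$, this determines the error up to a universal constant for all $n\le d^{3/2}$. Equivalently, the sample complexity is $\Theta(d/\eps)$ whenever $d\ge\eps^{-2}$ (Cor.~\ref{cor:main}). For $n\gg d^{3/2}$ we improve on the UC rate by a factor of $d^{1/4}$, but we do not determine the optimal rate.

The upper bound (Thm.~\ref{thm:upper}) rests on a change of measure in total variation (TV). We show that deleting an example changes the law of the tilted minimizer very little, regardless of the curvature of the losses. The density formula we start from is the one used for objective perturbation in differential privacy \citep{chaudhuri2011,kifer2012}. Those analyses assume bounded Hessians. We replace this assumption by a one-sided Gaussian inequality which needs only convexity.

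The lower bound (Thm.~\ref{thm:lower}) is the main technical part of the paper. We encode $d$ successive median problems in a convex risk, so that solving one of them makes an example useless for all later ones. Eliminating examples one at a time is the strategy behind lower bounds for adaptive data analysis \citep{hardt2014,steinke2015}. Two features of our setting call for a different construction. \textit{(i)} Fingerprinting arguments give only a square root of the number of rounds. For medians over a finite range this is optimal up to factors logarithmic in the range \citep{feldman2017}. We instead use very large ranges, as in the impossibility results for thresholds \citep{bun2015,alon2019,livni2020}. \textit{(ii)} Our learner sees each sampled loss everywhere. It can inspect the consequences of every answer before choosing one, and try to avoid the answers that eliminate an example. We show that the answers which eliminate no example can be hidden among decoys, using minimal idempotents in the semigroup of ultrafilters on words.

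\section{Preliminaries}

\subsection{The Learning Problem}

Let $\calX\subseteq\R^d$ be a nonempty closed convex set and let $\calZ$ be a data space. The loss $f:\R^d\times\calZ\to\R$ is measurable, and $f(\cdot,z)$ is convex and $1$-Lipschitz in the Euclidean norm $\|\cdot\|$ for every $z$. Additive constants play no role, so we may take $f(0,z)=0$. The learner knows $\calX$ and $f$, and receives a sample $S=(z_1,\dots,z_n)\sim\calD^n$ from an unknown distribution $\calD$. The population and empirical risks are
\[
F(x)=\E_{z\sim\calD}f(x,z),\qquad F_S(x)=\frac1n\sum_{i=1}^nf(x,z_i).
\]
We call $\calD$ \emph{admissible} if $F$ has a minimizer $x^\star$ over $\calX$ with $\|x^\star\|\le1$. The radius is immaterial, since replacing $f(x,z)$ by $f(Dx,z)/D$ rescales the domain and preserves the subgradients.

\begin{defn}[Stationarity residual]
The residual of $x\in\calX$ is
\[
\res(x)=\dist\big(0,\partial F(x)+N_\calX(x)\big),
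\]
where $N_\calX(x)$ is the normal cone. The minimax error is
\[
\eps^\star(n,d)=\sup_{\calX,\calZ,f}\ \inf_{A}\ \sup_{\calD\text{ admissible}}\E\,\res(A(S)),
\]
where $A$ ranges over all randomized learners.
\end{defn}

For $\calX=\R^d$ and differentiable $F$, the residual is $\|\nabla F(x)\|$. It never exceeds $1$.

\subsection{Tilted Empirical Risk Minimization}

Given $\lambda,s>0$, tilted empirical risk minimization (ERM) draws $b\sim\mathcal N(0,s^2I_d)$ independently of $S$ and returns
\begin{equation}\label{eq:tilt}
\hat x=\argmin_{x\in\calX}\Big\{F_S(x)+\frac\lambda2\|x\|^2-\ip bx\Big\}.
\end{equation}
We first analyze it in the \emph{smooth setting}. There, every $f(\cdot,z)$ is $C^2$, and the constraint and the quadratic term are replaced by a strongly convex $C^2$ function $R:\R^d\to\R$. No bound on second derivatives will enter, so the general case follows by approximation. We write $\TV(Q,P)=\sup_E|Q(E)-P(E)|$ and $[N]=\{1,\dots,N\}$.

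\section{A Template for Stationarity Bounds}

The following proposition applies to any randomized learner. It compares the law of the output with reference distributions, each of which ignores one example.

\begin{prop}[Template for TV Stationarity Bound]\label{prop:template}
In the smooth setting, let $Q$ be a distribution on $\R^d$ that depends on $S$. For each $i$, let $P_i$ be a distribution that depends only on $(z_j)_{j\ne i}$. Then
\[
\E_S\E_{x\sim Q}\|\nabla(F+R)(x)\|\le\E_S\E_{x\sim Q}\|\nabla(F_S+R)(x)\|+\frac4n\sum_{i=1}^n\E_S\,\TV(Q,P_i).
\]
\end{prop}

The proof is in Appendix~\ref{app:template}. The direction of the population gradient is a fixed function of $x$, so it is enough to control the generalization gap of one bounded scalar loss. This is done with the dual form of TV, as in bounds based on TV stability \citep{bassily2016} and in the TV PAC-Bayes bound of \citet{amit2022}.

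\section{Total-Variation Bounds for Tilted ERM}

Deleting $z_i$ shifts the gradient of the objective by $\nabla f(x,z_i)/n$. A fixed shift of this size would be masked by the tilt. Here the shift is evaluated at the minimizer, which depends on $b$, so it might be aligned with $b$. The next lemma shows that convexity rules out negative alignment.

\begin{lem}[One-Sided Gaussian Inequality]\label{lem:onesided}
Let $\Phi$ be strongly convex and $C^2$, and let $\varphi$ be convex, $C^2$ and $1$-Lipschitz. For $b\sim\mathcal N(0,s^2I_d)$, let $x(b)$ minimize $\Phi(x)-\ip bx$. Then
\[
\E\exp\Big(-\frac{\ip b{\nabla\varphi(x(b))}}s\Big)\le\sqrt e,
\qquad\text{and hence}\qquad
\E\big(-\ip b{\nabla\varphi(x(b))}\big)_+\le\frac s{\sqrt e}.
\]
\end{lem}

The proof (Appendix~\ref{app:onesided}) uses the fact that adding a convex function can only increase the determinant of the Hessian. In comparison, the Cauchy--Schwarz inequality would give $s\sqrt d$.

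\begin{prop}[Average TV Stability]\label{prop:tv}
In the smooth setting, fix any sample $S$. Let $Q$ be the law of the minimizer of $F_S(x)+R(x)-\ip bx$. Let $P_i$ be the corresponding law after the term $f(x,z_i)/n$ is deleted. Then
\[
\frac1n\sum_{i=1}^n\TV(Q,P_i)\le\frac dn+\frac1{\sqrt e\,ns}+\frac1{2n^2s^2}.
\]
\end{prop}

The proof is in Appendix~\ref{app:tv}. The term $d/n$ bounds the average leverage of an example in the empirical Hessian, and does not decrease as the tilt grows. Combining Propositions~\ref{prop:template} and~\ref{prop:tv}, and passing to the nonsmooth limit, gives the following bound.

\begin{thm}[Stationarity Bound for Tilted ERM]\label{thm:upper}
Set $\lambda=1/n$ and $s=d^{-1/4}n^{-1/2}$ in \eqref{eq:tilt}. For every convex $1$-Lipschitz loss and every admissible distribution,
\[
\E\,\res(\hat x)\le\frac{7d}n+\frac{4d^{1/4}}{\sqrt n}.
\]
\end{thm}

The proof is in Appendix~\ref{app:upper}. Note that the guarantee concerns the subdifferential at $\hat x$ itself, rather than at a nearby point.

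\section{A Lower Bound Linear in the Dimension}

\subsection{Statement of the Bound}

We now show that no learner can avoid the leverage term.

\begin{thm}[Lower Bound for All Learners]\label{thm:lower}
For every $d\ge1$ there is a finite set $\calZ$ and a convex, $1$-Lipschitz, $C^\infty$ loss on $\calX=\R^d$ with the following property. For every $n\ge1$ and every randomized learner $A$, some admissible distribution satisfies
\[
\Prob\Big(\|\nabla F(A(S))\|\ge\frac1{64}\min\Big\{1,\frac dn\Big\}\Big)\ge\frac12 .
\]
\end{thm}

Theorems~\ref{thm:upper} and~\ref{thm:lower} give \eqref{eq:main}. Solving for $n$ yields the following.

\begin{cor}[Sample Complexity]\label{cor:main}
For $0<\eps<1/128$, the smallest $n$ with $\eps^\star(n,d)\le\eps$ satisfies
\[
\frac d{128\,\eps}\le n\le\Big\lceil\max\Big\{\frac{14d}\eps,\frac{64\sqrt d}{\eps^2}\Big\}\Big\rceil .
\]
In particular, it is $\Theta(d/\eps)$ whenever $d\ge\eps^{-2}$.
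\end{cor}

The losses in Theorem~\ref{thm:lower} are infinitely differentiable, so the difficulty is not that of landing exactly on a kink. The theorem also shows that a dimension-free bound such as that of \citet{foster2019} must depend on the smoothness constant.

The proof (Appendix~\ref{app:lower}) combines the three results below. From now on $d$ is fixed and $N=32d^2$.

\subsection{From Triangular Maps to Convex Losses}

\begin{defn}[Profiles and populations]\label{def:profile}
A \emph{$k$-profile} is a $C^\infty$ map $g:\R^k\to[-1,1]^k$ such that, for some $B>0$ and all $j\le k$:
\begin{enumerate}
\item[\textit{(i)}] $g_j$ depends only on $y_1,\dots,y_j$ and is nondecreasing in $y_j$;
\item[\textit{(ii)}] if $|y_j|>B$, then $g_j(y)=\sign(y_j)$ and $\partial g(y)/\partial y_j=0$.
\end{enumerate}
The only $0$-profile is the empty map. A \emph{$k$-population} is a tuple $\theta=(\theta^1,\dots,\theta^N)$ of $k$-profiles. We write $\bar\theta=\frac1N\sum_i\theta^i$, and $\theta^T=(\theta^i)_{i\in T}$ for $T\subseteq[N]$.
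\end{defn}

Making $\bar\theta_j(y)$ small is a median problem in $y_j$, whose data depend on the earlier answers $y_1,\dots,y_{j-1}$. Convexity turns out to place no further restriction on this dependence.

\begin{lem}[Convexification]\label{lem:convex}
For every finite set $\Gamma$ of $d$-profiles there are $r\in(0,1)$ and convex $C^\infty$ functions $f_g:\R^d\to\R$, $g\in\Gamma$, such that for all $x$,
\[
\|\nabla f_g(x)-g(y)\|_\infty\le\tfrac18,\qquad\text{where } y_j=x_j/r^j .
\]
Moreover, every convex combination of the $f_g$ has a minimizer in the unit ball.
\end{lem}

The proof (Appendix~\ref{app:convex}) places the coordinates at widely separated scales. The same separation of scales relates the triangular Knothe map to the gradient map of Brenier \citep{carlier2010}.

\subsection{Hiding a Part of a Table}

To add a coordinate we use a table. Its rows are the members of the population, and its columns correspond to values of the new coordinate. Each entry is a profile for the remaining coordinates.

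\begin{defn}[Layouts]\label{def:layout}
Let $\Gamma$ be a finite nonempty set. A \emph{layout} consists of an array with $N$ rows, columns $1,\dots,L$ and entries in $\Gamma\cup\{*\}$; a partition of the columns into consecutive nonempty intervals $I_0,\dots,I_{N+1}$, called \emph{regions}; and a \emph{cut} $t_i\in I_i$ for each $i\in[N]$. We require that:
\begin{enumerate}
\item[\textit{(a)}] each column has at most $d$ entries other than $*$;
\item[\textit{(b)}] for each $i\in[N]$, row $i$ has no $*$ in region $I_i$.
\end{enumerate}
A \emph{filling} is a tuple $\omega=(\omega_0,\dots,\omega_{N+1})$ with $\omega_m=(\omega_m^1,\dots,\omega_m^N)\in\Gamma^N$. It replaces each $*$ in row $i$ and region $I_m$ by $\omega_m^i$. The \emph{view} of $T\subseteq[N]$ consists of $L$, the rows of the filled array indexed by $T$, and the cuts $(t_i)_{i\in T}$. A column $c$ is \emph{attached} to $T$ if $\{c-1,c,c+1\}\cap[L]\subseteq I_m$ for some $m\in T\cup\{0,N+1\}$.
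\end{defn}

The view does not include the boundaries of the regions. A learner holding the rows $T$ would like to select a region $I_m$ with $m\in[N]\setminus T$. Such a region can lie near the median of the cuts, and all of the learner's rows carry information about $\omega_m$ there. The next lemma shows that these regions can be made impossible to find.

\begin{lem}[Hiding Lemma]\label{lem:hide}
For every finite nonempty $\Gamma$ and every $\eta>0$, there is a finitely supported distribution over layouts with the following property. For every $T\subseteq[N]$ with $|T|\le d$, every filling, and every rule that selects a column as a function of the view of $T$, the selected column is attached to $T$ with probability at least $1-\eta$.
\end{lem}

The proof is in Appendix~\ref{app:hide}. The entries other than $*$ serve as decoys, which imitate, for the rows in $T$, the part of the table to be hidden. There is an apparent circularity, because that part contains the decoys for other sets $T'$. Minimal idempotents resolve it, since they provide decoys whose definition does not depend on what they hide. Their use in the Ramsey theory of words goes back to \citet{furstenberg1989} and \citet{bergelson1994}.

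\subsection{One Example per Coordinate}

\begin{prop}[Lower Bound for Profiles]\label{prop:induction}
For every $0\le k\le d$ and $\eta>0$, there is a finitely supported distribution over $k$-populations $\theta$ with the following property. For every $T\subseteq[N]$ with $|T|\le d$ and every map $A$ with values in $\R^k$,
\[
\Prob\Big(\big\|\bar\theta\big(A(\theta^T)\big)\big\|_1<\tfrac78k-|T|\Big)\le\eta .
\]
\end{prop}

The proof (Appendix~\ref{app:induction}) is by induction on $k$. By Lemma~\ref{lem:hide}, the learner has two options for the first coordinate. It can select an outer region, and then $|\bar\theta_1|=1$. Or it can select the region of one of its own rows, and then by \textit{(b)} it has one row fewer for the remaining coordinates.

\section{Discussion}

We have shown that, without a smoothness bound, the sample complexity of stationarity in stochastic convex optimization is linear in the dimension, and equals $\Theta(d/\eps)$ for $d\ge\eps^{-2}$. The two proofs describe the same phenomenon. In the upper bound, the leverages of the examples sum to at most $d$. In the lower bound, each of the $d$ coordinates uses up one example.

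Two questions remain. \emph{(i)} For $n\gg d^{3/2}$ our bounds do not match. Together with the known $\Omega(1/\sqrt n)$ lower bound \citep{arora2023}, they place the minimax error between $d/n+1/\sqrt n$ and $d^{1/4}/\sqrt n$, up to constants. \emph{(ii)} Our lower bound uses compactness, and gives no explicit bound on the smoothness of the hard losses. It would be useful to know the joint dependence of the sample complexity on dimension and smoothness.

\appendix

\section{Appendix: Proofs}

\subsection{Proof of the Template Bound (Prop.~\ref{prop:template})}\label{app:template}

\begin{proof}
Let $u(x)$ be the unit vector in the direction of $\nabla(F+R)(x)$, with $u(x)=0$ if this gradient vanishes. The function $u$ does not depend on $S$. Define
\[
\ell(x,z)=\ip{u(x)}{\nabla F(x)-\nabla f(x,z)}\in[-2,2].
\]
By dominated convergence, $\E_z\ell(x,z)=0$ for every $x$. Moreover,
\begin{align*}
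\|\nabla(F+R)(x)\|&=\ip{u(x)}{\nabla(F_S+R)(x)}+\frac1n\sum_{i=1}^n\ell(x,z_i)\\
&\le\|\nabla(F_S+R)(x)\|+\frac1n\sum_{i=1}^n\ell(x,z_i).
\end{align*}
Since $\ell$ takes values in an interval of length $4$,
\[
\E_{x\sim Q}\,\ell(x,z_i)\le\E_{x\sim P_i}\,\ell(x,z_i)+4\TV(Q,P_i).
\]
The first term on the right has mean zero over $S$, because $P_i$ is independent of $z_i$. Averaging over $i$ and $S$ gives the claim.
\end{proof}

\subsection{Proof of the One-Sided Gaussian Inequality (Lem.~\ref{lem:onesided})}\label{app:onesided}

\begin{proof}
Let $\gamma$ be the density of $\mathcal N(0,s^2I_d)$. The gradient of a strongly convex $C^2$ function is a diffeomorphism of $\R^d$. Hence $x(b)=(\nabla\Phi)^{-1}(b)$ has the density
\begin{equation}\label{eq:density}
\gamma(\nabla\Phi(x))\det\nabla^2\Phi(x).
\end{equation}
The same formula applies to $\Phi+s\varphi$. Since $\nabla^2\varphi\succeq0$, we have $\det(\nabla^2\Phi+s\nabla^2\varphi)\ge\det\nabla^2\Phi$. Therefore
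\begin{align*}
1&=\int\gamma(\nabla\Phi+s\nabla\varphi)\det(\nabla^2\Phi+s\nabla^2\varphi)\,dx
\ \ge\ \int\gamma(\nabla\Phi+s\nabla\varphi)\det\nabla^2\Phi\,dx\\
&=\E\exp\Big(-\frac{\ip b{\nabla\varphi(x(b))}}s-\frac{\|\nabla\varphi(x(b))\|^2}2\Big).
\end{align*}
The first claim follows from $\|\nabla\varphi\|\le1$. The second follows from the inequality $t_+\le e^{t-1}$.
\end{proof}

\subsection{Proof of the Average TV Stability Bound (Prop.~\ref{prop:tv})}\label{app:tv}

\begin{proof}
Write $f_i=f(\cdot,z_i)$ and $\Phi=F_S+R$, and define the leverage matrices
\[
L_i(x)=\frac1n\,\nabla^2\Phi(x)^{-1/2}\,\nabla^2f_i(x)\,\nabla^2\Phi(x)^{-1/2}.
\]
They are positive semidefinite and satisfy $\sum_iL_i\preceq I_d$. Hence $\sum_i\tr L_i\le d$, and $\det(I_d-L_i)$ lies in $[0,1]$ and is at least $1-\tr L_i$.

Let $q$ and $p_i$ be the densities of $Q$ and $P_i$. Apply \eqref{eq:density} to $\Phi$ and to $\Phi-f_i/n$, which is also strongly convex. With $b=\nabla\Phi(x)$ we obtain
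\[
\frac{p_i(x)}{q(x)}=\exp\Big(\frac{\ip b{\nabla f_i(x)}}{ns^2}-\frac{\|\nabla f_i(x)\|^2}{2n^2s^2}\Big)\det(I_d-L_i(x)).
\]
For $t\in\R$ and $\delta\in[0,1]$ we have $1-e^t\delta\le(1-\delta)+(-t)_+$. It follows that
\[
\TV(Q,P_i)=\E_{x\sim Q}\Big(1-\frac{p_i(x)}{q(x)}\Big)_+
\le\E_{x\sim Q}\Big[\tr L_i(x)+\frac{(-\ip b{\nabla f_i(x)})_+}{ns^2}\Big]+\frac1{2n^2s^2}.
\]
Under $Q$, the vector $b$ is $\mathcal N(0,s^2I_d)$ and $x=x(b)$. Apply Lemma~\ref{lem:onesided} with $\varphi=f_i$, and average over $i$.
\end{proof}

\subsection{Proof of the Stationarity Bound for Tilted ERM (Thm.~\ref{thm:upper})}\label{app:upper}

\begin{proof}
\textbf{Smoothing.} Let $\kappa_j$ be a smooth probability density supported in the ball of radius $j^{-2}$. Set
\[
f^j(\cdot,z)=f(\cdot,z)*\kappa_j,\qquad R^j=\frac\lambda2\|\cdot\|^2+j\,\big(\dist(\cdot,\calX)*\kappa_j\big).
\]
These functions belong to the smooth setting. Let $F^j$ and $F^j_S$ be the corresponding risks. Let $x^j$ minimize $F_S^j(x)+R^j(x)-\ip bx$ over $\R^d$, and put $v^j=\nabla(F^j+R^j)(x^j)$. Since $\nabla(F_S^j+R^j)(x^j)=b$, Propositions~\ref{prop:template} and~\ref{prop:tv} give
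\begin{equation}\label{eq:vj}
\E\|v^j\|\le s\sqrt d+\frac{4d}n+\frac4{\sqrt e\,ns}+\frac2{n^2s^2}\le\frac{6d}n+\frac{4d^{1/4}}{\sqrt n}.
\end{equation}

\textbf{Passing to the limit.} Fix $S$ and $b$. By optimality of $\hat x$, there is $\nu\in N_\calX(\hat x)$ with $0\in\partial F_S(\hat x)+\lambda\hat x-b+\nu$. For $j\ge\|\nu\|$, the vector $\nu$ is a subgradient of $j\dist(\cdot,\calX)$ at $\hat x$. For such $j$, the point $\hat x$ minimizes the $\lambda$-strongly convex function
\[
F_S(x)+\frac\lambda2\|x\|^2-\ip bx+j\dist(x,\calX)
\]
over $\R^d$. This function differs from the objective defining $x^j$ by at most $2/j$ everywhere. Thus $\frac\lambda2\|x^j-\hat x\|^2\le4/j$, and $x^j\to\hat x$.

For $y\in\calX$, convexity and the nonnegativity of the penalty give
\[
F^j(y)+R^j(y)\ge F^j(x^j)+\frac\lambda2\|x^j\|^2+\ip{v^j}{y-x^j}.
\]
The left side tends to $F(y)+\frac\lambda2\|y\|^2$, and $F^j\to F$ uniformly. Hence every limit point $v$ of $(v^j)$ satisfies
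\[
F(y)+\frac\lambda2\|y\|^2\ge F(\hat x)+\frac\lambda2\|\hat x\|^2+\ip v{y-\hat x}\qquad\text{for all }y\in\calX .
\]
That is, $v=w+\lambda\hat x$ for some $w\in\partial F(\hat x)+N_\calX(\hat x)$.

\textbf{Removing the regularizer.} Since $x^\star$ minimizes $F$ over $\calX$, we have $\ip w{\hat x-x^\star}\ge0$. Therefore
\[
\|w\|^2\le\ip w{w+\lambda(\hat x-x^\star)}\le\|w\|(\|v\|+\lambda).
\]
This shows that $\res(\hat x)\le\lambda+\liminf_j\|v^j\|$. Fatou's lemma and \eqref{eq:vj} complete the proof.
\end{proof}

\subsection{Proof of the Convexification Lemma (Lem.~\ref{lem:convex})}\label{app:convex}

\begin{proof}
Choose $B$ so that Definition~\ref{def:profile} holds for all $g\in\Gamma$. Let $\rho(t)=\frac1{16}\sqrt{1+t^2}$. Then $|\rho'|\le\frac1{16}$, $\rho''>0$, and $\rho''\ge2\mu$ on $[-B,B]$ for some $\mu>0$. With $y_j=x_j/r^j$, define
\[
G_j(y)=\int_0^{y_j}g_j(y_1,\dots,y_{j-1},t)\,dt,\qquad
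f_g(x)=\sum_{j=1}^dr^j\big(G_j(y)+\rho(y_j)\big).
\]
Below, $\partial_i$ denotes the derivative in $y_i$.

By property \textit{(ii)}, every partial derivative of $g$ takes all of its values on a compact box, and is therefore bounded. For $i<j$, the derivative $\partial_ig_j$ vanishes if $|y_i|>B$ or $|y_j|>B$. Consequently there is $M$, independent of $r$, $g$ and $y$, such that
\[
|\partial_iG_j|\le M\quad\text{and}\quad|\partial_i\partial_lG_j|\le M\qquad\text{for all }i<j\text{ and }l\le j.
\]
These second derivatives vanish unless $|y_i|\le B$ and $|y_l|\le B$. Also $\partial_j^2G_j=\partial_jg_j\ge0$.

\textbf{Convexity.} Fix $y$ and $v\in\R^d$. Let $a_i=|v_i|$ if $|y_i|\le B$, and $a_i=0$ otherwise. Then
\begin{align*}
v^\top\nabla_y^2\big(G_j(y)+\rho(y_j)\big)v
&\ge2\mu a_j^2-2Ma_j\sum_{i<j}a_i-M\Big(\sum_{i<j}a_i\Big)^2\\
&\ge\mu a_j^2-M'\sum_{i<j}a_i^2,
\end{align*}
where $M'=d(M+M^2/\mu)$. Multiply by $r^j$ and sum over $j$. The coefficient of $a_i^2$ is at least $r^i(\mu-M'r/(1-r))$, which is nonnegative for small $r$. Hence $f_g$ is convex as a function of $y$, and so also as a function of $x$.

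\textbf{The gradient.} We have
\[
\frac{\partial f_g}{\partial x_i}(x)=g_i(y)+\rho'(y_i)+\sum_{j>i}r^{j-i}\partial_iG_j(y).
\]
The last sum is at most $Mr/(1-r)\le\frac1{16}$ in absolute value for small $r$. This proves the gradient estimate.

\textbf{The minimizer.} If $|x_i|>r^iB$, then $\partial f_g/\partial x_i$ has the sign of $x_i$ for every $g$. Clipping the coordinates one at a time shows that a convex combination of the $f_g$ attains its minimum in the box $\{|x_i|\le r^iB\text{ for all }i\}$. For small $r$ this box lies in the unit ball.
\end{proof}

\subsection{Proof of the Hiding Lemma (Lem.~\ref{lem:hide})}\label{app:hide}

We use the ultrafilter notation and Lemma~\ref{lem:needle} from Appendix~\ref{app:tech}.

\begin{proof}
\textbf{A family of layouts.} Call a set $U\subseteq[N]$ a \emph{type} if $|U|\le d$. Let $W_U$ be the set of nonempty words over the alphabet $\Gamma^U$. This alphabet has one letter when $U=\emptyset$. A \emph{block} of type $U$ is a word of $W_U$, regarded as a sequence of columns with $*$ in all rows outside $U$.

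Fix $\gamma_0\in\Gamma$. A \emph{spacer} for region $m\in[N]$ is a column with $\gamma_0$ in row $m$ and $*$ elsewhere. For $m\in\{0,N+1\}$ it has $*$ in every row. Order the types arbitrarily, and form the regions as follows.
\begin{itemize}
\item Region $0$ consists of one block of every type, followed by a spacer.
\item Region $m\in[N]$ has two halves. The left half is a spacer followed by one block of every type containing $m$. The right half is one more block of every type containing $m$, followed by a spacer. The cut $t_m$ is the last column of the left half.
\item Region $N+1$ consists of a spacer, followed by one block of every type.
\end{itemize}
Let $U_1,\dots,U_J$ be the types of all the blocks, from left to right. Every choice $w=(w_1,\dots,w_J)$ with $w_l\in W_{U_l}$ gives a layout satisfying \textit{(a)} and \textit{(b)}.

\textbf{The hidden columns.} Fix a filling and a type $T=\{i_1<\dots<i_k\}$, and put $i_0=0$ and $i_{k+1}=N+1$. Splitting the visible rows after each visible cut identifies the view with a tuple $(v_0,\dots,v_k)\in W_T^{k+1}$.

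The word $v_j$ begins with the right half of region $i_j$, or with all of region $0$ if $j=0$. It ends with the left half of region $i_{j+1}$, or with all of region $N+1$ if $j=k$. Each of these two parts contains exactly one block of type $T$, and such a block appears in the view unchanged. Denote these two blocks by $a$ and $a'$, and write
\begin{equation}\label{eq:split}
v_j=p\,a\,h\,a'\,p',
\end{equation}
where $p$ and $p'$ may be empty. The word $h$ is nonempty because it contains spacers. We call the columns of $h$ \emph{hidden}.

As $j$ ranges over $0,\dots,k$, the hidden columns include all spacers, and all regions with index outside $T\cup\{0,N+1\}$. Two adjacent columns in different regions are both spacers. Hence a column that is not hidden is attached to $T$.

\textbf{Defeating one strategy.} A \emph{strategy} $A$ assigns, to every type $T$, every filling $\omega$ and every tuple in $W_T^{|T|+1}$, a probability vector over the columns of that tuple. Let $\phi_{T,\omega,j}(w)$ be the probability that, on the view produced by $w$ and $\omega$, the strategy selects a hidden column of $v_j$. Let $\phi_A(w)$ be the sum of these quantities over the finitely many triples $(T,\omega,j)$. We claim that
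\begin{equation}\label{eq:inf}
\inf_w\phi_A(w)=0\qquad\text{for every strategy }A.
\end{equation}

For each type $U$, fix a minimal idempotent $e_U\in\beta W_U$. For a bounded function $\phi$, define
\[
\Lim\phi=\lim_{w_1\to e_{U_1}}\cdots\lim_{w_J\to e_{U_J}}\phi(w).
\]
This functional is linear and satisfies $\Lim\phi\ge\inf\phi$. It therefore suffices to show that $\Lim\phi_{T,\omega,j}=0$.

Fix all blocks to the left of $a$ in \eqref{eq:split}. They determine $v_0,\dots,v_{j-1}$ and $p$. The blocks to the right of $a'$ determine $p'$ and $v_{j+1},\dots,v_k$. For $u\in W_T$ and $1\le c\le|u|$, consider the probability that $A$ selects the $c$th column of $u$ on the tuple
\[
(v_0,\dots,v_{j-1},\ p\,u\,p',\ v_{j+1},\dots,v_k).
\]
Let $\psi(u,c)$ be the iterated limit of this probability over the blocks to the right of $a'$. Finite sums commute with these limits, so $\sum_c\psi(u,c)\le1$. For the same reason, the iterated limit of $\phi_{T,\omega,j}$ over these blocks is
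\[
Z(a,h,a')=\sum_{c=|a|+1}^{|a|+|h|}\psi(aha',c).
\]
The word $h$ is a function of the blocks strictly between $a$ and $a'$. The iterated limit over those blocks is thus a limit $h\to H$ along a fixed ultrafilter $H$ on $W_T$, which is principal if there are no such blocks. By Lemma~\ref{lem:needle},
\[
\lim_{a\to e_T}\lim_{h\to H}\lim_{a'\to e_T}Z(a,h,a')=0.
\]
This holds for every choice of the blocks to the left of $a$, so the remaining limits also vanish. This proves \eqref{eq:inf}.

\textbf{Defeating all strategies at once.} The set of strategies is a product of finite-dimensional simplices, and is compact. For fixed $w$, the map $A\mapsto\phi_A(w)$ is affine and depends on finitely many coordinates. By \eqref{eq:inf}, the open sets $\{A:\phi_A(w)<\eta\}$ cover all strategies. Hence finitely many of them, indexed by $w\in\mathcal W$, already do so.

The layouts in $\mathcal W$ produce finitely many views, so the finite-dimensional minimax theorem applies. It gives a distribution on $\mathcal W$ with $\E_w\phi_A(w)\le\eta$ for every $A$. Any rule for a given $T$ and $\omega$ extends to a strategy, and all terms of $\phi_A$ are nonnegative. The rule therefore selects a hidden column with probability at most $\eta$.
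\end{proof}

\subsection{Proof of the Lower Bound for Profiles (Prop.~\ref{prop:induction})}\label{app:induction}

\begin{proof}
For $k=0$ the event in question is empty. Let $k\ge1$. Take a distribution $\Pi$ over $(k-1)$-populations that satisfies the proposition with $\eta'=\eta/(2d+4)$. Let $\Gamma$ be the finite set of profiles occurring in its support.

\textbf{The construction.} Draw a layout from Lemma~\ref{lem:hide} with error $\eta/2$. Independently, draw $\omega_0,\dots,\omega_{N+1}$ i.i.d.\ from $\Pi$, and use them as the filling. Let $\gamma^i_c\in\Gamma$ be the entry of the filled array in row $i$ and column $c$.

Fix a nondecreasing $C^\infty$ function $\sigma$ with $\sigma(t)=\sign(t)$ for $|t|\ge\frac12$. For each $L$, fix a nonnegative $C^\infty$ partition of unity $\chi_1,\dots,\chi_L$ on $\R$ such that $\chi_1=1$ on $(-\infty,1]$, $\chi_L=1$ on $[L,\infty)$, and $\chi_c(t)=0$ for $t\in[1,L]$ with $|t-c|\ge1$. For $y=(y_1,y')\in\R\times\R^{k-1}$, define
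\begin{equation}\label{eq:profile}
\theta^i(y)=\Big(\sigma(y_1-t_i),\ \sum_{c=1}^L\chi_c(y_1)\,\gamma^i_c(y')\Big).
\end{equation}
Each $\theta^i$ is a $k$-profile. Indeed, its last $k-1$ coordinates are convex combinations of profiles in $\Gamma$, with weights that depend only on $y_1$ and are constant on each side of $[1,L]$. The law of $\theta$ has finite support.

\textbf{Two likely events.} Fix $T$ and $A$, and let $y=A(\theta^T)$. By \eqref{eq:profile}, $y$ is a function of the view of $T$. Let $c\in[L]$ be the column nearest to $y_1$, with ties broken to the left. Conditioning on the filling and applying Lemma~\ref{lem:hide}, we find that $c$ is attached to $T$ with probability at least $1-\eta/2$.

Next fix $m\in T\cup\{0,N+1\}$, and condition on the layout and on all $\omega_l$ with $l\ne m$. By property \textit{(b)}, the view depends on $\omega_m$ only through $\omega_m^{T\setminus\{m\}}$. Hence so does $y'$. The induction hypothesis gives
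\begin{equation}\label{eq:ih}
\|\bar\omega_m(y')\|_1\ge\tfrac78(k-1)-|T\setminus\{m\}|
\end{equation}
with probability at least $1-\eta'$. There are at most $d+2$ such indices $m$. Thus, with probability at least $1-\eta$, the column $c$ is attached and \eqref{eq:ih} holds for all of them. We work on this event.

\textbf{The norm of the mean.} Let $I_m$ be the region containing $c$. At most two of the weights $\chi_{c'}(y_1)$ are nonzero. The corresponding columns satisfy $|c'-c|\le1$, and so lie in $I_m$. By property \textit{(a)}, for all but at most $2d$ rows $i$, the last $k-1$ coordinates of $\theta^i(y)$ equal $\omega^i_m(y')$. In each exceptional row the difference has $\ell_1$ norm at most $2d$. Since $4d^2/N=\frac18$,
\[
\|\bar\theta(y)\|_1\ge|\bar\theta_1(y)|+\|\bar\omega_m(y')\|_1-\tfrac18
\ge\tfrac78k-1+|\bar\theta_1(y)|-|T\setminus\{m\}|.
\]
If $m\in T$, then $|T\setminus\{m\}|=|T|-1$. If $m=0$, then $y_1\le c+\frac12\le t_i-\frac12$ for every $i$, so $\bar\theta_1(y)=-1$. Similarly, if $m=N+1$, then $\bar\theta_1(y)=1$. In each case $\|\bar\theta(y)\|_1\ge\frac78k-|T|$.
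\end{proof}

\subsection{Proof of the Lower Bound for All Learners (Thm.~\ref{thm:lower})}\label{app:lower}

\begin{proof}
Let $\Pi$ be the distribution of Proposition~\ref{prop:induction} for $k=d$ and $\eta=\frac14$. Let $\Gamma$ be the finite set of profiles occurring in its support, and apply Lemma~\ref{lem:convex} to $\Gamma$. Set $\calZ=\Gamma\cup\{\bot\}$ and
\[
f(x,g)=\frac{f_g(x)-f_g(0)}{2\sqrt d},\qquad f(x,\bot)=0 .
\]
These losses are convex and $C^\infty$, with gradients of norm at most $\frac9{16}$.

Let $\alpha=\min\{1,d/(8n)\}$. Given a population $\theta$, define $\calD_\theta$ as follows. With probability $1-\alpha$ it returns $\bot$. Otherwise it draws $i$ uniformly from $[N]$ and returns $\theta^i$. By Lemma~\ref{lem:convex}, $\calD_\theta$ is admissible.

Draw $\theta\sim\Pi$ and $S\sim\calD_\theta^n$. Let $T$ be the set of indices drawn in generating $S$. Since $\E|T|\le\alpha n\le d/8$, Markov's inequality gives $|T|\le d/2$ with probability at least $\frac34$.

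Condition on the positions of $\bot$, on the indices drawn, and on the internal randomness of the learner. These are independent of $\theta$. The output $x=A(S)$ is then a function of $\theta^T$, and so is $y=(x_j/r^j)_{j\le d}$. Hence, with overall probability at least $\frac34\cdot\frac34>\frac12$,
\[
\|\bar\theta(y)\|_1\ge\tfrac78d-\tfrac12d=\tfrac38d .
\]
On this event, the gradient estimate of Lemma~\ref{lem:convex} gives
\[
\|\nabla F(x)\|\ge\frac{\|\nabla F(x)\|_1}{\sqrt d}\ge\frac\alpha{2d}\Big(\frac{3d}8-\frac d8\Big)=\frac\alpha8\ge\frac1{64}\min\Big\{1,\frac dn\Big\}.
\]
By averaging, the same holds with probability at least $\frac12$ for some fixed $\theta$ in the support of $\Pi$.
\end{proof}

\section{Appendix: Technical Lemmas}\label{app:tech}

Let $W$ be the set of nonempty words over a finite nonempty alphabet, with concatenation as its product. Let $\beta W$ be the set of ultrafilters on $W$. Every bounded $\phi:W\to\R$ has a limit $\lim_{w\to P}\phi(w)$ along each $P\in\beta W$. This limit is linear in $\phi$ and lies between $\inf\phi$ and $\sup\phi$.

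If a word $h$ is a function of finitely many variables, then an iterated ultrafilter limit of $\phi(h)$ over those variables equals $\lim_{h\to H}\phi(h)$ for a single $H\in\beta W$. Namely, $H$ consists of the sets $E$ for which the iterated limit of $\mathbf 1\{h\in E\}$ is $1$.

We use two standard facts \citep[Chapters 1, 2 and 4]{hindman2012}.
\begin{enumerate}
\item[\textit{(i)}] The set $\beta W$ carries an associative product, characterized by
\begin{equation}\label{eq:product}
\lim_{w\to PQ}\phi(w)=\lim_{u\to P}\lim_{v\to Q}\phi(uv)\qquad\text{for all bounded }\phi .
\end{equation}
\item[\textit{(ii)}] There is $e\in\beta W$ such that $ee=e$ and $e(\beta W)e$ is a group with identity $e$. Such an element is called a \emph{minimal idempotent}.
\end{enumerate}

\begin{lem}[Hiding a Word Between Minimal Idempotents]\label{lem:needle}
Let $e\in\beta W$ be a minimal idempotent. For $u\in W$ and $1\le c\le|u|$, let $\psi(u,c)\ge0$ satisfy $\sum_c\psi(u,c)\le1$. Define
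\[
Z(a,h,a')=\sum_{c=|a|+1}^{|a|+|h|}\psi(aha',c).
\]
Then for every $H\in\beta W$,
\[
\lim_{a\to e}\lim_{h\to H}\lim_{a'\to e}Z(a,h,a')=0 .
\]
\end{lem}

\begin{proof}
Denote the limit by $\zeta\ge0$. Let $V$ be the inverse of $eHe$ in the group $e(\beta W)e$. Since $V=eV=Ve$, we have
\begin{equation}\label{eq:absorb}
eHV=(eHe)V=e,\qquad VHe=V(eHe)=e .
\end{equation}
Fix an integer $K\ge2$, and consider words of the form
\[
u=a_0\,h_1\,a_1\,h_2\cdots a_{K-1}\,h_K\,a_K .
\]
Let $p_l$ be the prefix of $u$ before $h_l$, and let $q_l$ be the suffix after $h_l$. The words $h_1,\dots,h_K$ occupy disjoint positions of $u$, so
\begin{equation}\label{eq:disjoint}
\sum_{l=1}^KZ(p_l,h_l,q_l)\le1 .
\end{equation}
Take the iterated limit in the variables $a_0,h_1,a_1,\dots,h_K,a_K$, with the leftmost variable outermost. Send $a_0$ and $a_K$ to $e$, every other $a_l$ to $V$, and every $h_l$ to $H$.

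Consider the $l$th term of \eqref{eq:disjoint}. By \eqref{eq:product}, the limits over the factors of $p_l$ combine into one limit along $e(HV)^{l-1}$. The limits over the factors of $q_l$ combine into one limit along $(VH)^{K-l}e$. By \eqref{eq:absorb}, both ultrafilters equal $e$. Each term therefore has limit $\zeta$, and $K\zeta\le1$. Since $K$ is arbitrary, $\zeta=0$.
\end{proof}

\end{document}
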